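\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bbm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{\LARGE \bf A Sharp Central Limit Theorem at Linear Cost for Sliced Distances based on Cumulative Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced distances compare two distributions through random one-dimensional projections. Tzikas et al.\ estimate such a distance from $H$ directions with $N$ samples each, and state a central limit theorem as $H,N\to\infty$. We show that, for distances with modulus of continuity $\omega$, their conclusion is valid if and only if $\sqrt H\,\omega(N^{-1/2})\to0$. We then construct an estimator that uses the same data and $\mathcal O(HN)$ projections, and needs only $\sqrt H\,\omega((HN)^{-1/2})\to0$. No estimator is valid under a weaker condition. For the Kolmogorov--Smirnov and weighted $L^1$ distances, no relation between $H$ and $N$ remains, and the distributions are arbitrary. In fixed dimension, these distances, and sliced Wasserstein costs on bounded sets, can be estimated to accuracy $\epsilon$ with $\mathcal O(\epsilon^{-2})$ projections and no smoothness assumption.
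\end{abstract}

\section{Introduction}

Distribution steering, ergodic control, and two-sample testing all require a distance between distributions that can be estimated cheaply. Tzikas et al.\ \cite{source} propose a family $\Delta(X,Y)$ for this purpose. It averages, over a random direction, a distance $d$ between the cumulative distribution functions (CDFs) of the projections of $X,Y\in\R^n$. Their estimator $\hat\Delta$ draws $H$ directions and a separate batch of $N$ samples for each. Their main result \cite[Thm.~3]{source} states that $\sqrt H(\hat\Delta-\Delta)$ has a centered normal limit as $H,N\to\infty$.

The proof in \cite{source} centers $\hat\Delta$ at its mean, and the bias cannot be dropped. We show that the statement fails even for two Gaussians with $H=N$. For the Kolmogorov--Smirnov (KS) distance, the right general condition is $H=o(N)$. An error of order $\epsilon$ then takes more than $\epsilon^{-4}$ projections. Projecting all the samples on all the directions removes the condition, but raises the cost from $HN$ to $H^2N$.

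\textit{We obtain the accuracy of full pooling at the cost of separate batches. Our estimator computes at most $26HN$ projections. If $d$ is dominated by the sup-norm, its normalized error is within}
\[
\frac1{\sqrt H}+\frac{C\min\{n,\log(HN)\}}{\sqrt N}
\]
\textit{of the normal limit stated in \cite{source}, in the 1-Wasserstein distance. The constant is absolute, and the laws of $X$, $Y$, and the direction are arbitrary. For every modulus of continuity, the estimator is valid along every sequence $(H,N)$ along which any estimator is valid.}

In Section~\ref{sec:prior} we review related results, and in Section~\ref{sec:family} we fix the setting. Section~\ref{sec:batch} finds the exact range of the original theorem. Section~\ref{sec:halve} develops a procedure that halves a sample with little change to its projected CDFs. Section~\ref{sec:est} builds the estimator and proves the main results. Section~\ref{sec:two} treats two samples and Wasserstein costs.

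\section{Prior Work on Estimating Sliced Distances}\label{sec:prior}

Nadjahi et al.\ \cite{nadjahi} bound the sampling error and the projection error of general sliced divergences. When both have the square-root rate, their bounds give accuracy $\epsilon$ at cost $\epsilon^{-4}$. Limit laws for empirical sliced Wasserstein (SW) distances are proved in \cite{xu,goldfeld,rodriguez}. Vauthier et al.\ \cite{vauthier} give unbiased CDF-based estimators of empirical SW costs that avoid sorting, but project every sample on every direction. \textit{Our estimator is also unbiased for the empirical distance, while most of its directions see only a few points.}

Douzal et al.\ \cite{douzal} estimate $\mathrm{SW}_p^p$ at the minimax rate $M^{-1/2}$ from $M$ samples in time $\tilde{\mathcal O}(M^{1+\delta})$, where $\delta=(s/(n-1)+3/2)^{-1}$. They assume that $p$ is even and that the densities are supported on a ball and have Sobolev smoothness $s>3/2$. \textit{We attain this rate in time $\mathcal O(M\log M)$, for every $p\ge1$ and all laws on a ball.}

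A sliced distance is a nested expectation, so multilevel Monte Carlo \cite{heinrich,giles} applies, and we use its telescoping sum. For a Lipschitz outer function, the standard method costs $\mathcal O(\epsilon^{-2}\log^2\epsilon^{-1})$ \cite{hajiali}. The logarithms can be removed under further regularity, for instance with antithetic differences \cite{giles} or better inner quadrature rules \cite{bartuska,chen}. With black-box inner samples, cost $\mathcal O(\epsilon^{-2})$ can be unattainable even for convex $C^1$ penalties \cite{nguyen}. \textit{We remove the logarithms through the geometry of half-spaces, without regularity of the distributions.}

Halving a point set along a matching that few hyperplanes cross is a classical idea in discrepancy theory \cite{chazelle,mww}; see \cite{csikos} for recent algorithms. Labeling points by their position relative to random hyperplanes appears in \cite{harpeled}. Our rule for merging two weighted points is the pivotal method \cite{deville}. The entropy argument in Lemma~\ref{lem:split} is modeled on correlation rounding \cite{raghavendra} and is related to Haussler's packing bound \cite{haussler}. \textit{Our contribution is a halving step, accurate on average over directions, that makes the multilevel variances summable at linear total cost, with polynomial dependence on $n$.}

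\section{The Family of Distances and Its Moduli}\label{sec:family}

Let $q$ be a random unit vector in $\R^n$, and let $F_X^q$ be the CDF of $q^\top X$ for fixed $q$. Given a metric $d$ on univariate CDFs, put
\[
\Delta:=\E_q\, d(F_X^q,F_Y^q),\qquad
\sigma^2:=\mathrm{var}_q\, d(F_X^q,F_Y^q).
\]
The metric may depend on $q$. As in \cite{source}, its values are assumed measurable in the directions and samples, and $F_Y^q$ is known (until Section~\ref{sec:two}). The letter $C$ denotes absolute constants.

\begin{definition}
(\textbf{Modulus}). A modulus is a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$ and $\omega(1)>0$. The distance $d$ has modulus $\omega$ if $d(f,g)\le\omega(\norm{f-g})$ for all CDFs $f,g$ and all directions.
\end{definition}

Every bounded $d$ that is uniformly continuous in the sup-norm has a modulus, by taking a least concave majorant. The triangle inequality and concavity give
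\begin{gather}
0\le d\le\omega(1),\quad |d(f,g)-d(f',g)|\le\omega(\norm{f-f'}),\label{eq:lip}\\
\omega(t)\le\omega(s)\max\{1,t/s\}\qquad(s>0).\label{eq:conc}
\end{gather}

The data are $H$ copies $q_i$ of $q$ and $HN$ copies $X_{i,j}$ of $X$, all independent. An estimator is a measurable, possibly randomized, function of the data. It may depend on $d$ and on the laws of $Y$ and $q$. Its \emph{cost} is the number of projections, that is, inner products of a direction with a sample, that it computes.

\begin{definition}
(\textbf{Validity}). Fix $n$. A schedule is a sequence of pairs $(H,N)$ with $H,N\to\infty$. An estimator $T$ is valid for $\omega$ along a schedule if
\begin{equation}\label{eq:clt}
\sqrt H\,(T-\Delta)\stackrel{D}{\longrightarrow}\mathcal N(0,\sigma^2)
\end{equation}
for every $d$ with modulus $\omega$ and all laws of $X$, $Y$, and $q$.
\end{definition}

We write $\mathcal E(T)$ for the 1-Wasserstein distance between the laws on the two sides of \eqref{eq:clt}. Thus $\mathcal E(T)\to0$ implies \eqref{eq:clt}.

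\subsection*{Specific Cases}
\begin{itemize}
\item The KS distance $\norm{f-g}$ and the weighted distance $\int c(x\mid q)|f(x)-g(x)|\,dx$, with $c(\cdot\mid q)$ a density, have modulus $\omega(s)=s$. These are the two bounded examples in \cite{source}.
\item For any modulus, $\omega(\norm{f-g})$ is a metric with that modulus.
\end{itemize}

\section{The Batch Estimator}\label{sec:batch}

Let $\hat F_i$ be the empirical CDF of $(q_i^\top X_{i,j})_{j=1}^N$. The estimator of \cite{source} and its noiseless counterpart are
\[
\hat\Delta:=\frac1H\sum_{i=1}^H d(\hat F_i,F_Y^{q_i}),\quad
\Delta_H:=\frac1H\sum_{i=1}^H d(F_X^{q_i},F_Y^{q_i}).
\]

We use two known inequalities. First, the empirical CDF $\hat F$ of $m$ independent draws from any $F$ satisfies $\mathbb P(\norm{\hat F-F}>t)\le2e^{-2mt^2}$ \cite{massart}. Integration and Jensen's inequality give
\begin{equation}\label{eq:dkw}
\E\norm{\hat F-F}^2\le\frac1m,\quad
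\E\,\omega(\norm{\hat F-F})\le\omega(m^{-1/2}).
\end{equation}
Second, for i.i.d.\ centered $\zeta_i$ of variance $\sigma^2>0$, the 1-Wasserstein distance from $H^{-1/2}\sum_{i\le H}\zeta_i$ to $\mathcal N(0,\sigma^2)$ is at most $\E|\zeta_1|^3/(\sigma^2\sqrt H)$ \cite{goldstein}. The centered summands of $\Delta_H$ are bounded by $\omega(1)$. Hence every estimator satisfies
\begin{equation}\label{eq:reduce}
\mathcal E(T)\le\frac{\omega(1)}{\sqrt H}+\sqrt H\,\E|T-\Delta_H|.
\end{equation}
This also holds if $\sigma=0$, because then $\Delta_H=\Delta$ almost surely.

\begin{theorem}\label{thm:batch}
(\textbf{Exact range of the batch estimator}). The estimator $\hat\Delta$ is valid for $\omega$ along a schedule if and only if $\sqrt H\,\omega(N^{-1/2})\to0$.
\end{theorem}
\begin{proof}
By \eqref{eq:lip} and \eqref{eq:dkw}, $\E|\hat\Delta-\Delta_H|\le\omega(N^{-1/2})$. Sufficiency follows from \eqref{eq:reduce}.

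For necessity, take $d(f,g)=\omega(\norm{f-g})$ and let $X$ and $Y$ be standard Gaussian, so that $\Delta=\sigma=0$. The variables $N\hat F_i(0)$ are independent and binomial with parameters $(N,1/2)$. The probability that $|\hat F_i(0)-1/2|\ge1/(4\sqrt N)$ therefore tends to a limit above $0.6$. With probability tending to one, this event holds for at least half of the indices. In that case, \eqref{eq:conc} gives $\sqrt H\hat\Delta\ge\sqrt H\,\omega(N^{-1/2})/8$. Validity forces the left side to tend to zero in probability.
\end{proof}

The failure also occurs with $\sigma>0$. Take the KS distance, uniform $q$ in the plane, $X\sim\mathcal N(0,I)$, and $Y\sim\mathcal N(0,\mathrm{diag}(1,4))$. For almost every $q$, the odd function $F_X^q-F_Y^q$ has its maximum $\delta_q$ at some $t_q>0$. Since $\delta_q$ is not constant, $\sigma>0$. With $G=\hat F-F_X^q$,
\[
\norm{\hat F-F_Y^q}\ge\delta_q+\max\{G(t_q),-G(-t_q)\}.
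\]
Given $q$, the last term has mean $\frac12\E|G(t_q)+G(-t_q)|$. The quantity inside is an average of $N$ centered nondegenerate i.i.d.\ variables. The central limit theorem and Fatou's lemma give $\liminf\sqrt N(\E\hat\Delta-\Delta)>0$. For $H=N$, the variables $\sqrt H(\hat\Delta-\Delta)$ have bounded second moments and means bounded away from zero. They cannot have a centered limit.

\section{A Halving Algorithm}\label{sec:halve}

A \emph{list} of size $m$ is a sequence $S=(x_i,w_i)_{i=1}^m$ of points in $\R^n$ and weights $0\le w_i\le2/m$ with sum one. Points may repeat. Its projected CDF is $F_S^q(t):=\sum_iw_i\ind(q^\top x_i\le t)$.

Fix a list $S$ of even size $m$ and a law $\lambda$ on the unit sphere. A \emph{random cut} is the half-space $\{x:\theta^\top x\le\theta^\top x_J\}$, where $\theta\sim\lambda$ and $J$ is an independent uniform index. Algorithm~\ref{alg:halve} uses $k\ge1$ random cuts to find similar points, and keeps one point from each pair.

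\begin{algorithm}
\caption{$\mathrm{Halve}(S,k)$}\label{alg:halve}
\begin{algorithmic}[1]
\State Draw $k$ independent random cuts $h_1,\dots,h_k$.
\State Group the indices into cells by the pattern $(\ind(x_i\in h_r))_{r\le k}$.
\State Order each cell uniformly at random and split it into consecutive pairs. Pair the leftover indices, at most one per cell, arbitrarily.
\For{each pair $(i,i')$, independently}
\State Keep $x_i$ with probability $w_i/(w_i+w_{i'})$ and $x_{i'}$ otherwise (either one if both weights are zero).
\State Give the kept point the weight $w_i+w_{i'}$.
\EndFor
\State \Return the kept points with their weights
\end{algorithmic}
\end{algorithm}

The new weights are at most $4/m$, so the output is a list of size $m/2$. The cost is $mk$. With radix sort, the remaining work is $\mathcal O(mk)$.

A half-space \emph{splits} a pair if it contains exactly one of its two points. Let $V\in[0,1]$ be the expected fraction of the $m/2$ pairs that a new, independent random cut splits.

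\begin{lemma}\label{lem:split}
(\textbf{Few pairs are split}). With $R:=(e(1+k/n))^n$,
\[
V\le\frac{\log_2R}{k}+\frac Rm.
\]
\end{lemma}
\begin{proof}
We may raise the thresholds slightly so that no $x_i$ lies on a boundary, without changing any pattern. The number of cells is then at most the number of regions formed by $k$ hyperplanes, which is at most $\sum_{i\le n}\binom ki\le\binom{n+k}{n}\le R$.

Let $h_{k+1}$ be the new cut, let $I$ be an independent uniform index, and put $A_r=\ind(x_I\in h_r)$. Write $\mathrm{Ent}$ for entropy in bits with respect to $I$, with the cuts held fixed. Define
\[
e_r:=\E\,\mathrm{Ent}(A_r\mid A_1,\dots,A_{r-1}).
\]
Conditioning reduces entropy and the cuts are i.i.d., so
\[
e_{r+1}\le\E\,\mathrm{Ent}(A_{r+1}\mid A_2,\dots,A_r)=e_r.
\]
By the chain rule, $e_1+\dots+e_k\le\log_2R$. Hence $e_{k+1}\le(\log_2R)/k$.

Now fix all the cuts. Consider a cell of size $v\ge2$, of which a fraction $u$ lies in $h_{k+1}$. Each pair formed within it is a uniformly random pair of its indices. The expected number of these pairs that are split is
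\[
\Big\lfloor\frac v2\Big\rfloor\frac{2v^2u(1-u)}{v(v-1)}
\le2vu(1-u)\le\frac v2\,\eta(u),
\]
where the binary entropy function satisfies $\eta(u)\ge4u(1-u)$. Summing over cells gives at most $\frac m2\mathrm{Ent}(A_{k+1}\mid A_1,\dots,A_k)$. The leftover indices form at most $R/2$ pairs. Taking expectations and dividing by $m/2$ proves the claim.
\end{proof}

Lemma~\ref{lem:split} concerns a random threshold. The next lemma controls all thresholds simultaneously. It loses no factor $\log m$, which is essential below.

\begin{lemma}\label{lem:halve}
(\textbf{Error of one halving}). If $S'=\mathrm{Halve}(S,k)$ and $q\sim\lambda$ is independent of $S'$, then
\[
\E\norm{F_{S'}^q-F_S^q}^2\le\frac Cm\big(V^{1/3}+m^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
Condition on $q$ and on the pairs $(i_g,i'_g)$. Put $y_i=q^\top x_i$ and $w=2/m$. The difference $Z=F_{S'}^q-F_S^q$ is
\[
Z(t)=\sum_g\xi_g\big(\ind(y_{i_g}\le t)-\ind(y_{i'_g}\le t)\big),
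\]
where $\xi_g=w_{i'_g}$ if $x_{i_g}$ is kept, and $\xi_g=-w_{i_g}$ otherwise. The $\xi_g$ are independent, centered, and bounded by $w$. If $\chi(t)$ counts the pairs split at threshold $t$, then $\E Z(t)^2\le w^2\chi(t)$.

Fix an integer $1\le r\le m$. Split the order statistics of the $y_i$ into $r$ classes according to their rank modulo $r$. One class $\Gamma$ satisfies $\sum_{t\in\Gamma}\chi(t)\le r^{-1}\sum_i\chi(y_i)$, and so
\begin{equation}\label{eq:grid}
\E\max_{t\in\Gamma}Z(t)^2\le\frac{w^2}r\sum_{i=1}^m\chi(y_i).
\end{equation}

The complement of $\Gamma$ consists of at most $3m/r$ open intervals. Each contains fewer than $r$ of the $y_i$, even when there are ties. Let $U$ be one of them, with left endpoint $\tau$, and set $Z(-\infty)=0$. For $t\in U$, the increment $Z(t)-Z(\tau)$ equals
\[
\sum_g\xi_g\ind(\tau<y_{i_g}\le t)-\sum_g\xi_g\ind(\tau<y_{i'_g}\le t).
\]
As $t$ increases, each of these two terms runs through partial sums of at most $r$ independent centered variables bounded by $w$. The full sum has fourth moment at most $3r^2w^4$. By Doob's inequality, $O_U:=\sup_{t\in U}|Z(t)-Z(\tau)|$ satisfies $\E O_U^4\le Cr^2w^4$. Therefore
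\begin{equation}\label{eq:osc}
\E\max_UO_U^2\le\Big(\sum_U\E O_U^4\Big)^{1/2}\le Cw^2\sqrt{mr}.
\end{equation}

We have $\norm Z\le\max_\Gamma|Z|+\max_UO_U$. Now average over $q$ and the pairs. By the definition of a random cut, $\E\,m^{-1}\sum_i\chi(y_i)=mV/2$. Thus \eqref{eq:grid} and \eqref{eq:osc} give
\[
\E\norm Z^2\le\frac Cm\Big(\frac{mV}r+\sqrt{\frac rm}\Big).
\]
The choice $r=\max\{1,\lceil mV^{2/3}\rceil\}$ completes the proof.
\end{proof}

\section{A Multilevel Estimator}\label{sec:est}

We first define the estimator for arbitrary fixed points $x_1,\dots,x_M$, with $M\ge2$, an arbitrary law $\lambda$ of directions, and a budget $B\ge M$. Put
\[
L=\lceil\log_2M\rceil,\quad b=\lceil\log_2B\rceil,\quad\nu=\min\{n,L\}.
\]
For $0\le\ell\le L$, set
\begin{align*}
k_\ell&=\big\lfloor\min\{2^{(b-\ell)/2},\,n2^{\ell/(2n)}\}\big\rfloor,\\
\pi_\ell&=\frac1{(1+b-\ell)^2}+\frac\nu{(\nu+\ell)^2},\qquad
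K_\ell=\lceil2^{b-\ell}\pi_\ell\rceil.
\end{align*}

\begin{definition}\label{def:est}
(\textbf{Multilevel estimator}). Give each $x_i$ the weight $1/M$, and add copies of $x_1$ of weight zero to obtain a list $S_L$ of size $2^L$. For $\ell=L,\dots,1$, let $S_{\ell-1}=\mathrm{Halve}(S_\ell,k_\ell)$. Put $D_\ell(q)=d(F_{S_\ell}^q,F_Y^q)$ and $D_{-1}=0$. With new independent directions $\theta_{\ell,i}\sim\lambda$, define
\begin{equation}\label{eq:est}
\tilde\Delta:=\sum_{\ell=0}^L\frac1{K_\ell}\sum_{i=1}^{K_\ell}(D_\ell-D_{\ell-1})(\theta_{\ell,i}).
\end{equation}
\end{definition}

Its target is $\bar\Delta:=\int D_L\,d\lambda$, the exact sliced distance of the full sample under $\lambda$. We find the mean and variance of $\tilde\Delta$, and then its distribution.

\begin{theorem}\label{thm:var}
(\textbf{Cost, mean, and variance}). Suppose $d$ has modulus $\omega$. For any points $x_1,\dots,x_M$ and any $\lambda$, the cost of $\tilde\Delta$ is at most $26B$, and
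\[
\E\tilde\Delta=\bar\Delta,\qquad
\mathrm{var}\,\tilde\Delta\le C\,\omega\big(\nu/\sqrt B\big)^2.
\]
\end{theorem}
\begin{proof}
\emph{Cost.} The halvings cost $\sum_\ell2^\ell k_\ell\le\sum_{\ell\le b}2^{(b+\ell)/2}\le4\cdot2^b$. Since $\sum_\ell\pi_\ell\le4$, evaluating \eqref{eq:est} costs at most
\[
\tfrac32\sum_\ell2^\ell K_\ell\le\tfrac32(4\cdot2^b+2^{L+1})\le9\cdot2^b.
\]
The total is at most $13\cdot2^b\le26B$.

\emph{Mean.} Conditionally on all the lists, the mean of \eqref{eq:est} telescopes to $\bar\Delta$.

\emph{Error at each level.} Let $\varepsilon_\ell(q)=\norm{F_{S_\ell}^q-F_{S_{\ell-1}}^q}$ for $\ell\ge1$, let $\varepsilon_0=1$, and put $a_\ell=2^\ell\,\E\int\varepsilon_\ell^2\,d\lambda$. We claim that
\begin{equation}\label{eq:a}
a_\ell\le C\min\big\{1,\ n^{1/6}2^{-(b-\ell)/12}+2^{-\ell/(12n)}\big\}.
\end{equation}
This is clear for $\ell=0$. For $\ell\ge1$, condition on $S_\ell$ and take $m=2^\ell$ and $k=k_\ell$ in the two lemmas. We first show that
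\begin{equation}\label{eq:V}
V\le C\big(\sqrt{n/k}+2^{-\ell/(4n)}\big).
\end{equation}
If $k<n$ or $\ell<10n$, this follows from $V\le1$. Otherwise, use Lemma~\ref{lem:split}. Since $\log_2(e(1+z))\le3\sqrt z$ for $z\ge1$, we have $(\log_2R)/k\le3\sqrt{n/k}$. Since $k\le n2^{\ell/(2n)}$ and $2e<2^{5/2}$,
\[
R/m\le(2e)^n2^{-\ell/2}\le2^{-\ell/4}.
\]
This proves \eqref{eq:V}. Next, $k_\ell$ is at least half of the minimum that defines it, so
\[
V\le C\big(\sqrt n\,2^{-(b-\ell)/4}+2^{-\ell/(4n)}\big).
\]
Lemma~\ref{lem:halve} and $V\le1$ now give \eqref{eq:a}.

\emph{Variance.} The conditional mean is constant, and the terms of \eqref{eq:est} are conditionally independent. Also, $|D_\ell-D_{\ell-1}|\le\omega(\varepsilon_\ell)$ by \eqref{eq:lip}. Applying \eqref{eq:conc} with $s=\nu2^{-b/2}$ gives
\begin{align*}
\mathrm{var}\,\tilde\Delta
&\le\sum_{\ell=0}^L\frac{\omega(s)^2}{K_\ell}\Big(1+\frac{a_\ell}{2^\ell s^2}\Big)\\
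&\le\omega(s)^2\Big(\sum_{\ell=0}^L\frac{2^{\ell-b}}{\pi_\ell}+\frac1{\nu^2}\sum_{\ell=0}^L\frac{a_\ell}{\pi_\ell}\Big).
\end{align*}
The first sum is at most $\sum_{j\ge0}2^{-j}(1+j)^2=12$. If $\nu=L$, then $\pi_\ell\ge1/(4L)$ and $a_\ell\le C$, so $\sum_\ell a_\ell/\pi_\ell\le CL^2$. If $\nu=n$, divide each of the two terms in \eqref{eq:a} by the corresponding term of $\pi_\ell$:
\begin{align*}
\sum_\ell\frac{a_\ell}{\pi_\ell}
&\le Cn^{1/6}\sum_{j\ge0}(1+j)^22^{-j/12}\\
&\quad+\frac Cn\sum_{\ell\ge0}(n+\ell)^22^{-\ell/(12n)}\le Cn^2.
\end{align*}
In both cases $\mathrm{var}\,\tilde\Delta\le C\omega(s)^2$, and $s\le\nu/\sqrt B$.
\end{proof}

Halving at random gives only $a_\ell\le C$, which leads to the usual factor $L^2$. In \eqref{eq:a}, $a_\ell$ decays geometrically away from both ends of the hierarchy.

We now return to the data of Section~\ref{sec:family}. For the rest of this section, $\tilde\Delta$ is applied to all the points $X_{i,j}$, with
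\[
M=B=HN,\qquad\lambda=\frac1H\sum_{i=1}^H\delta_{q_i}.
\]
It thus uses only the samples and directions that $\hat\Delta$ uses.

\begin{theorem}\label{thm:clt}
(\textbf{Distribution of the estimator}). Suppose $d$ has modulus $\omega$ and $HN\ge2$. For all laws of $X$, $Y$, and $q$, the estimator $\tilde\Delta$ has cost at most $26HN$ and satisfies
\begin{equation}\label{eq:main}
\mathcal E(\tilde\Delta)\le\frac{\omega(1)}{\sqrt H}+C\sqrt H\,\omega\Big(\frac\nu{\sqrt{HN}}\Big),
\end{equation}
where $\nu=\min\{n,\lceil\log_2(HN)\rceil\}$. For $\omega(s)=s$, the bound is $H^{-1/2}+C\nu N^{-1/2}$, so \eqref{eq:clt} holds along every schedule.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:var}, applied conditionally on the data, gives the cost and $\E|\tilde\Delta-\bar\Delta|\le C\omega(\nu/\sqrt{HN})$. Given the directions, $F_{S_L}^{q_i}$ is the empirical CDF of $HN$ independent draws from $F_X^{q_i}$. Hence \eqref{eq:lip} and \eqref{eq:dkw} give $\E|\bar\Delta-\Delta_H|\le\omega(1/\sqrt{HN})$. Insert both bounds into \eqref{eq:reduce}.
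\end{proof}

For $\omega(s)=s$, the normal approximation also holds in growing dimension, with no restriction on $n$, provided that $N/\log^2H\to\infty$.

We next show that the range of Theorem~\ref{thm:clt} cannot be enlarged, even with unlimited computation. Validity is a pointwise statement about each fixed $X$, so a two-point minimax bound is not enough. We use a Takagi-type series that is rough at the relevant scales, and average the two-point bound as in Le Cam's treatment of superefficiency.

\begin{theorem}\label{thm:opt}
(\textbf{Optimality}). For every $n$, every modulus $\omega$, and every schedule, the following are equivalent:
\begin{enumerate}
\item $\sqrt H\,\omega((HN)^{-1/2})\to0$;
\item $\tilde\Delta$ is valid for $\omega$;
\item some estimator is valid for $\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\omega(\nu s)\le n\omega(s)$, the bound \eqref{eq:main} shows that 1) implies 2). Clearly 2) implies 3). Suppose that 1) fails. We construct an instance on which every estimator fails.

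\emph{A rough function.} Pass to a subsequence $(H_j,N_j)$ such that $\epsilon_j:=(H_jN_j)^{-1/2}$ satisfies $\sqrt{H_j}\,\omega(\epsilon_j)\ge\gamma>0$. The slopes $s_j:=\omega(\epsilon_j)/\epsilon_j\ge\gamma\sqrt{N_j}$ tend to infinity. After passing to a further subsequence,
\begin{equation}\label{eq:lac}
\omega(\epsilon_{j+1})\le\omega(\epsilon_j)/9,\qquad s_{j+1}\ge9s_j.
\end{equation}
Let $\Lambda(x)=\mathrm{dist}(x,2\mathbb Z)$ and
\[
\psi(p):=\sum_j\omega(\epsilon_j)\Lambda(p/\epsilon_j).
\]
For $h>0$, concavity gives $s_jh\le\omega(h)$ whenever $\epsilon_j\ge h$. By \eqref{eq:lac},
\begin{equation}\label{eq:psiup}
|\psi(p+h)-\psi(p)|\le\sum_{\epsilon_j\ge h}s_jh+\sum_{\epsilon_j<h}\omega(\epsilon_j)\le\tfrac94\omega(h).
\end{equation}
For $h=\epsilon_j$, the $j$th term of $\psi$ changes in absolute value by $\omega(\epsilon_j)|1-2\Lambda(p/\epsilon_j)|$. The earlier terms change by at most $\omega(\epsilon_j)/8$ in total, and so do the later terms. Thus
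\begin{equation}\label{eq:psilow}
|\psi(p+\epsilon_j)-\psi(p)|\ge\omega(\epsilon_j)/4
\end{equation}
on $G_j:=\{p\in[\frac14,\frac34]:|1-2\Lambda(p/\epsilon_j)|\ge\frac12\}$. The Lebesgue measure of $G_j$ tends to $1/4$.

\emph{The instance.} Let $J(f)=f(0)-f(0-)$ and
\[
d(f,g):=\tfrac16\big(\omega(1)\norm{f-g}+|\psi(J(f))-\psi(J(g))|\big).
\]
This is a metric. Since $|J(f)-J(g)|\le2\norm{f-g}$, it has modulus $\omega$ by \eqref{eq:conc} and \eqref{eq:psiup}. Let $q$ be uniform and let $Y$ equal a fixed vector $y\ne0$. Under $\mathbb P_p$, let $X=0$ with probability $p$ and $X=y$ otherwise. Almost surely $q^\top y\ne0$, so $\sigma=0$ and
\[
\Delta=\Delta(p):=\big(\omega(1)p+\psi(p)\big)/6.
\]
Because $s_j\to\infty$, \eqref{eq:psilow} gives $|\Delta(p+\epsilon_j)-\Delta(p)|\ge\omega(\epsilon_j)/30$ on $G_j$, for all large $j$.

\emph{The contradiction.} Suppose an estimator, denoted by $T_j$ at $(H_j,N_j)$, is valid. Since $\sigma=0$ and $\omega(\epsilon_j)\ge\gamma/\sqrt{H_j}$,
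\[
\alpha_j(p):=\mathbb P_p\big(|T_j-\Delta(p)|\ge\omega(\epsilon_j)/60\big)\to0
\]
for every $p\in[0,1]$. Hence $\int_0^1\alpha_j\to0$ by dominated convergence.

For $p\in G_j$ and large $j$, the Kullback--Leibler divergence of the data law at $p+\epsilon_j$ from that at $p$ is at most $H_jN_j\epsilon_j^2/(p(1-p))\le16/3$. The Bretagnolle--Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$ \cite[Ch.~2]{tsybakov}. No value of $T_j$ is at distance less than $\omega(\epsilon_j)/60$ from both targets. Therefore
\[
\alpha_j(p)+\alpha_j(p+\epsilon_j)\ge\tfrac12e^{-16/3}\qquad(p\in G_j).
\]
Integrating over $G_j$ contradicts $\int_0^1\alpha_j\to0$.
\end{proof}

For $\omega(s)=s^\alpha$ with $0<\alpha\le1$, the batch estimator needs $H=o(N^\alpha)$, while $\tilde\Delta$ needs only $H^{1-\alpha}=o(N^\alpha)$. Along any given schedule, condition 1) fails for a modulus that decays slowly enough at zero. Hence boundedness and continuity of $d$, the hypotheses in \cite{source}, cannot guarantee \eqref{eq:clt} for any estimator.

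\section{The Two-Sample Problem}\label{sec:two}

Suppose now that $X$ and $Y$ are each observed through $M\ge2$ i.i.d.\ samples, and that we can draw from the law $\lambda$ of $q$. Let $\varphi(f,g)$ be one of the following:
\begin{itemize}
\item a distance with modulus $\omega(s)=\kappa s$;
\item the Wasserstein cost $\int_0^1|f^{-1}-g^{-1}|^p$ with $p\ge1$, where $X$ and $Y$ lie in the centered ball of radius $\rho$, and $\kappa:=p(2\rho)^p$.
\end{itemize}
Let $\Phi=\E_q\,\varphi(F_X^q,F_Y^q)$, and let $\Phi_M$ be the same quantity for the two empirical laws. Halve the two samples as in Definition~\ref{def:est}, obtaining lists $S_\ell$ and $S'_\ell$. Let $\tilde\Phi$ be \eqref{eq:est} with $D_\ell(q)=\varphi(F_{S_\ell}^q,F_{S'_\ell}^q)$.

\begin{corollary}\label{cor:two}
(\textbf{Parametric rate at linear cost}). For $B\ge M$, the estimator $\tilde\Phi$ has cost at most $52B$ and has mean $\Phi_M$ given the samples. Moreover,
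\[
\lVert\tilde\Phi-\Phi_M\rVert_{L^2}\le\frac{C\kappa\nu}{\sqrt B},\qquad
\lVert\Phi_M-\Phi\rVert_{L^2}\le\frac{2\kappa}{\sqrt M}.
\]
\end{corollary}
\begin{proof}
In both cases $0\le\varphi\le\kappa$ and
\begin{equation}\label{eq:two}
|\varphi(f,g)-\varphi(f',g')|\le\kappa(\norm{f-f'}+\norm{g-g'})
\end{equation}
for all the CDFs that occur. For a distance, this is the triangle inequality. For the Wasserstein cost, $t^p$ is $p(2\rho)^{p-1}$-Lipschitz on $[0,2\rho]$, and
\[
\int_0^1|f^{-1}-f'^{-1}|=\int_{-\rho}^\rho|f-f'|\le2\rho\norm{f-f'}.
\]
The proof of Theorem~\ref{thm:var} now applies with $\varepsilon_\ell$ replaced by the sum of the two halving errors, which still satisfies \eqref{eq:a}. The last bound follows from \eqref{eq:two}, \eqref{eq:dkw}, and Minkowski's inequality.
\end{proof}

Taking $M$ of order $\epsilon^{-2}$ and $B=\nu^2M$ gives root mean squared error $\kappa\epsilon$ at cost
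\[
\mathcal O\big(\min\{n,\log(1/\epsilon)\}^2\,\epsilon^{-2}\big).
\]
In fixed dimension, the order $\epsilon^{-2}$ is optimal. Indeed, for the two-point laws in the proof of Theorem~\ref{thm:opt}, the sliced KS distance and the SW costs are fixed multiples of a Bernoulli parameter. If $\varphi$ is evaluated by sorting, the running time is $\mathcal O(B(n+\log M))$.

Finally, suppose $n$ is fixed and $B/M\to\infty$, however slowly. Then $\sqrt M(\tilde\Phi-\Phi_M)\to0$ in $L^2$. Every limit law for $\sqrt M(\Phi_M-\Phi)$, under the null or an alternative, therefore also holds for $\tilde\Phi$. This includes the compactly supported cases of \cite{xu,goldfeld,rodriguez}.

\section{Conclusion}

We determined when the central limit theorem of \cite{source} holds, and gave an estimator with the same order of cost that extends it to the largest possible range. The constants have not been optimized, and the method has not been tested numerically. Our bound improves on ordinary multilevel sampling when $\log M$ is large relative to $n$, and matches it otherwise. Whether the factor $\min\{n,\log M\}$ can be removed at linear cost remains open.

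\end{document}
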